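# Momentum Lets Muon Factorize Low-Rank Matrices in Θ(log log(1/ε)) Iterations, Independently of the Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact-polar Muon is known to factorize a rank-$r$ positive semidefinite $d\times d$ matrix to accuracy $\varepsilon$ in $O_\mu(\log(1/\varepsilon))$ iterations, for any momentum $\mu\in[0,1)$ and any condition number. We improve this bound exponentially. For every $0<\mu<1$ and every factor width $k$ with $r\le k\le d-r$, a deterministic stepsize schedule fixed in advance reaches accuracy $\varepsilon$ from small random initialization within $36\lceil\log_2\log_2(4/\varepsilon)\rceil$ iterations. This count does not depend on the condition number, the momentum, or the dimensions. We prove a matching $\Omega(\log\log(1/\varepsilon))$ lower bound for predetermined schedules. We also show that both hypotheses are necessary: if $\mu=0$ or $k>d-r$, a condition-number-free guarantee requires $\Omega(\log(1/\varepsilon))$ iterations. The proof uses cancellations in the momentum buffer to make Muon carry out a scaled Newton iteration for the square root.

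## 1 Introduction

Muon (Jordan et al., 2024) moves a matrix variable along the polar factor of a momentum buffer. Matrix factorization is one of the few problems on which its advantage has been proved from initialization to convergence: logarithmically many iterations suffice, however ill-conditioned the target is. That theory does not say whether the logarithmic rate is the best Muon can do, or whether momentum contributes to it. This paper answers both questions for predetermined stepsizes.

### 1.1 Muon for matrix factorization and prior theory

Let $M^\star\in\mathbb R^{d\times d}$ be positive semidefinite, with nonzero eigenvalues $\lambda_1^\star\ge\dots\ge\lambda_r^\star$ and condition number $\kappa=\lambda_1^\star/\lambda_r^\star$. For $k\ge r$, consider

$$\min_{U\in\mathbb R^{d\times k}}\ f(U)=\tfrac14\|UU^\top-M^\star\|_{\mathrm F}^2 .$$

Exact-polar Muon with constant momentum $\mu$ and stepsizes $\eta_t>0$ is the recursion

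$$B_t=\mu B_{t-1}+(U_tU_t^\top-M^\star)U_t,\qquad U_{t+1}=U_t-\eta_t\,\mathsf{msign}(B_t),\qquad B_{-1}=0, \tag{1}$$

where $\mathsf{msign}(B)=B(B^\top B)^{\dagger/2}$.

Ma et al. (2026) proved a condition-number-free $O(\log(1/\varepsilon))$ bound for $\mu=0$. The strongest guarantee we know is Theorem 1 of Anonymous (2026), which covers every fixed $\mu\in[0,1)$. It states that randomized, geometrically decaying stepsizes give $\|U_tU_t^\top-M^\star\|\le\varepsilon\lambda_1^\star$ for all $t\ge T_\varepsilon=O_\mu(1+\log(1/\varepsilon))$. For $k<d$, this holds with probability $0.99$ from $U_0=\alpha O$, where $O$ is a uniformly random orthonormal frame and $\alpha$ is small in terms of $\varepsilon$, $\kappa$, $\mu$ and the dimensions. The explicit bound given there for positive momentum has order $(1-\mu)^{-4}(1+\log(1/\varepsilon))$.

Both analyses keep the iterate aligned with the eigenvectors of $M^\star$. Each eigenvalue is then located by a scalar sign recursion, which learns a bounded number of bits per step.

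### 1.2 This paper: doubly logarithmic complexity from momentum

We keep recursion (1) and the small random initialization, and change the stepsizes.

- *An exponentially smaller iteration count.* If $0<\mu<1$ and $r\le k\le d-r$, then $O(\log\log(1/\varepsilon))$ iterations suffice, with an absolute constant (Theorem 1). The schedule uses only the dimensions, $\mu$, the accuracy, the confidence level, and an interval containing the nonzero eigenvalues.
- *Optimality of the rate and the hypotheses.* No predetermined schedule beats $\log\log(1/\varepsilon)$. If either $\mu>0$ or $k\le d-r$ fails, the logarithmic order of the earlier bounds cannot be improved (Theorem 2).

| momentum | width | iterations | reference |
|---|---|---|---|
| $\mu=0$ | $k\ge r$ | $O(\log\frac1\varepsilon)$ | Ma et al. (2026) |
| $0\le\mu<1$ | $k\ge r$ | $O_\mu(\log\frac1\varepsilon)$ | Anonymous (2026) |
| $0<\mu<1$ | $r\le k\le d-r$ | $O(\log\log\frac1\varepsilon)$ | Theorem 1 |
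| $0\le\mu<1$ | $k\ge r$ | $\Omega(\log\log\frac1\varepsilon)$ | Theorem 2(a) |
| $0\le\mu<1$ | $k>d-r$ | $\Omega(\log\frac1\varepsilon)$ | Theorem 2(b) |
| $\mu=0$ | $k\ge r$ | $\Omega(\log\min\{\bar\kappa,\frac1\varepsilon\})$ | Theorem 2(c) |

*Table 1: Iteration complexity of (1) from $U_0=\alpha O$ with predetermined stepsizes. The lower bounds concern schedules that must work for all targets whose nonzero eigenvalues lie in a given interval $[\bar\lambda/\bar\kappa,\bar\lambda]$.*

Appendix A discusses further related work and the origins of the tools we use.

### 1.3 Notation

We write $\|\cdot\|$ for the spectral norm, $|\cdot|$ for the Euclidean norm of a vector or the measure of a set, and $[X;Y]$ for $X$ stacked above $Y$. The set $\mathcal O_{d\times k}$ consists of the $d\times k$ matrices with orthonormal columns. For a vector, $\mathsf{msign}(b)=b/|b|$ and $\mathsf{msign}(0)=0$. Given $\bar\lambda>0$ and $\bar\kappa\ge1$, let $\mathcal M=\mathcal M(d,r,\bar\lambda,\bar\kappa)$ be the set of rank-$r$ positive semidefinite $d\times d$ matrices whose nonzero eigenvalues lie in $[\bar\lambda/\bar\kappa,\bar\lambda]$.

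## 2 Main results

### 2.1 Convergence guarantee

**Theorem 1.** *Fix $0<\mu<1$, integers $1\le r\le k\le d-r$, bounds $\bar\lambda>0$ and $\bar\kappa\ge1$, and $\varepsilon,\delta\in(0,1)$. For every sufficiently small $\alpha>0$ there is a deterministic sequence of positive stepsizes with the following property. For every $M^\star\in\mathcal M$, recursion (1) started from $U_0=\alpha O$ with $O\sim\mathsf{Unif}(\mathcal O_{d\times k})$ satisfies, with probability at least $1-\delta$,*

$$\|U_tU_t^\top-M^\star\|\le\varepsilon\bar\lambda\qquad\text{for all }t\ge 36\Big\lceil\log_2\log_2\frac4\varepsilon\Big\rceil .$$

Taking $\bar\lambda=\lambda_1^\star$, $\bar\kappa=\kappa$ and $\delta=0.01$ gives the error criterion and confidence level of Anonymous (2026). One schedule serves the whole class $\mathcal M$. The values of its stepsizes depend on $\bar\kappa$, as does the initialization scale here and in the earlier theorem. The number of steps depends on $\varepsilon$ alone.

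Zero columns of $U_0$ stay zero under (1). Hence, whenever $2r\le d$, the same bound holds for every $k\ge r$, including $k\ge d$, from $U_0=\alpha[\,O\ \ 0\,]$ with $O\sim\mathsf{Unif}(\mathcal O_{d\times r})$.

### 2.2 Lower bounds and comparison with momentum-free Muon

**Theorem 2.** *Fix $0\le\mu<1$, $1\le r\le\min\{d,k\}$, $\bar\kappa\ge2$ and $0<\varepsilon\le1/4$. Let $U_0=\alpha O$, where $O$ has orthonormal columns if $k\le d$ and orthonormal rows if $k\ge d$. Let $\alpha>0$, $O$ and the positive stepsizes have any joint distribution that does not depend on the target. Suppose that*

$$\mathbb P\big(\|U_TU_T^\top-M^\star\|\le\varepsilon\bar\lambda\big)\ge\tfrac12\qquad\text{for every }M^\star\in\mathcal M .$$

*Then:*

*(a) in all cases, $T\ge\frac13\log_2\log_2\frac1{2\varepsilon}-2$;*

*(b) if $k>d-r$, then $T\ge\log_3\frac1{8\varepsilon}$;*

*(c) if $\mu=0$, then $T\ge\frac1{128}\log\min\{\bar\kappa,\frac1{2\varepsilon}\}-1$.*

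For $r\le k\le d-r$ and $\bar\kappa\ge1/\varepsilon$, momentum therefore gives an exponential separation on the same class of targets. Every $\mu\in(0,1)$ has complexity $\Theta(\log\log(1/\varepsilon))$, while $\mu=0$ needs $\Omega(\log(1/\varepsilon))$ iterations.

### 2.3 Intuition

**Controlled misalignment.** In one dimension the polar factor returns only a sign. In two dimensions it returns an angle. We therefore pair each eigenvector of $M^\star$ with its own direction in the kernel of $M^\star$. The condition $k\le d-r$ leaves room for these $r$ directions and for the $k-r$ surplus columns. Each of the other $r$ columns then follows a planar recursion

$$b_t=\mu b_{t-1}+|z_t|^2z_t-\lambda\,(z_{t,1},0),\qquad z_{t+1}=z_t-\eta_t\,\mathsf{msign}(b_t), \tag{2}$$

where $\lambda$ is its eigenvalue. The surplus columns follow

$$p_t=\mu p_{t-1}+u_t^3,\qquad u_{t+1}=u_t-\eta_t\,\mathsf{sign}(p_t). \tag{3}$$

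**Division by cancellation.** Suppose $z_t$ swings far out along the kernel axis. The leading part of the gradient is then the cubic term, which does not involve $\lambda$. With positive momentum, the swings can be chosen in advance so that these terms cancel in the buffer. The direction of the remainder is a ratio of two functions of $\lambda$, so the next normalized step performs a division.

**A square root from divisions.** Six cancellations approximate one step of the scaled Newton iteration $v\mapsto2\sqrt\sigma\,\lambda v/(v^2+\sigma\lambda)$ arbitrarily well. After $O(\log\log(1/\varepsilon))$ Newton steps, $v^2$ is within $\varepsilon$ of $\lambda$ on all of $(0,1]$. A last Muon step removes the kernel component and lands near $(v,0)$.

## 3 Discussion

Spectral orthogonalization alone removes the condition number from the iteration count. Theorems 1 and 2 show that momentum has a separate effect: on low-rank targets it reduces the optimal count from logarithmic to doubly logarithmic.

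Theorem 1 concerns iteration complexity in exact arithmetic. Its schedule is non-monotone, depends on $\varepsilon$, takes very long steps, and relies on precise cancellations. The parameters are selected by successive limits, and we give no quantitative bound on the stepsizes or on $1/\alpha$. By comparison, Anonymous (2026) allows $\alpha$ to be polynomial in $\varepsilon$. We do not propose our schedule for practical training. It remains open how much of the speedup survives with bounded stepsizes, finite precision, or finitely many Newton–Schulz iterations.

## A Additional related work

Kang et al. (2026) study a continuous-time version of Muon on two-factor models. Rhee et al. (2026) give heuristic arguments for a spiked schedule that aligns the factors and then anneals geometrically. Gonon et al. (2026) and Parviz et al. (2026) show that Muon's advantage depends on the problem and its tuning. Li et al. (2026) explain momentum as a filter for gradient perturbations, whereas our separation holds with exact gradients. Explicit preconditioning gives condition-number-free linear convergence (Tong et al., 2021). Long predetermined steps are known to accelerate gradient descent on convex problems (Altschuler and Parrilo, 2023; Grimmer, 2024).

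We borrow three ideas.

- Ma et al. (2026) and Anonymous (2026) show that one step from small initialization aligns the iterate, and they compare the true trajectory with a decoupled one.
- The angular-momentum identities in Appendices B.2 and B.3 extend an identity that Anonymous (2026, Appendix B.7.4) uses for zero eigenvalues.
- The scaled Newton iteration goes back to Rutishauser (1963) and Ninomiya (1970). Its doubly exponential convergence on $[0,1]$, which we rederive in Lemma 4, is due to Gawlik and Nakatsukasa (2019).

The new part of the upper bound is that recursion (1) can execute this iteration with predetermined scalar stepsizes.

## B Analysis of the upper bound (proof of Theorem 1)

**Proof route.** Section B.1 records two elementary facts. Section B.2 brings the iterate close to a paired state in seven steps. Section B.3 shows that the planar dynamics can approximate a family of rational functions of $\lambda$. Section B.4 finds an approximate square root in that family, and Section B.5 combines the pieces.

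Rescaling $U_t$, $\alpha$ and $\eta_t$ by $\sqrt{\bar\lambda}$, we take $\bar\lambda=1$. Put $\mathcal I=[1/\bar\kappa,1]$.

### B.1 Two elementary facts

**Lemma 1.** *(i) Along (1), $U_t^\top B_t$ is symmetric for every $t$.*

*(ii) Fix $\varsigma\in\{\pm1\}$, and let $H$ range over a compact set of symmetric matrices with $\varsigma H\succ0$. If $F=H+O(\alpha)$ and $N=O(\sqrt\alpha)$ as $\alpha\to0$, then*

$$\mathsf{msign}([F;N])=\varsigma\,\big[\,I+O(\alpha);\ N(H^{-1}+O(\alpha))\,\big].$$

*Proof.* Part (i) follows by induction from

$$U_{t+1}^\top B_{t+1}=\mu\big(U_t^\top B_t-\eta_t(B_t^\top B_t)^{1/2}\big)+U_{t+1}^\top(U_{t+1}U_{t+1}^\top-M^\star)U_{t+1}.$$

For (ii), $F^\top F+N^\top N=H^2+O(\alpha)$. The inverse square root is smooth on positive definite matrices, so $(F^\top F+N^\top N)^{-1/2}=\varsigma H^{-1}+O(\alpha)$. ∎

### B.2 Pairing eigenvectors with kernel directions

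Write $M^\star=V\Lambda V^\top$ with $V\in\mathcal O_{d\times r}$ and $\Lambda$ diagonal. Almost surely $V^\top O$ has rank $r$, because $k\ge r$. Almost surely its norm is less than one, because $k+r\le d$ makes the ranges of $V$ and $O$ intersect trivially. The law of $V^\top O$ does not depend on $V$. Hence there is $c_*=c_*(d,k,r,\delta)>0$ such that the event

$$\mathcal E=\{\text{all }r\text{ singular values of }V^\top O\text{ lie in }[c_*,1-c_*]\}$$

has probability at least $1-\delta$. We work on $\mathcal E$ from now on.

Let $\mathcal K=\ker(V^\top O)$. Split $\mathbb R^k=\mathcal K^\perp\oplus\mathcal K$ and $\mathbb R^d=\operatorname{range}(V)\oplus\mathcal N\oplus O\mathcal K$ orthogonally, so that $\dim\mathcal N=d-k$. In adapted orthonormal bases,

$$M^\star=\begin{pmatrix}\Lambda&0&0\\0&0&0\\0&0&0\end{pmatrix},\qquad O=\begin{pmatrix}A&0\\C&0\\0&-I_{k-r}\end{pmatrix},\qquad A^\top A+C^\top C=I_r .$$

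By polar decomposition, we may choose the basis of $\mathcal K^\perp$ so that $\Lambda A$ is symmetric positive definite. The triple $(\Lambda,A,C)$ ranges over a compact set on which $C$ has full column rank. All estimates in this section are uniform over that set.

Recursion (1) preserves this block structure. The lower right blocks of the iterate and buffer are $u_tI$ and $p_tI$, where $(u_t,p_t)$ follows (3) from $u_0=-\alpha$. We write the remaining blocks as $[X_t;Y_t]$ for the iterate and $[F_t;N_t]$ for the buffer. Their gradient is

$$\big[\,X(X^\top X+Y^\top Y)-\Lambda X;\ \ Y(X^\top X+Y^\top Y)\,\big]. \tag{4}$$

**Proposition 1 (Pairing).** *There are $\omega>0$, depending only on $\mu$, and positive stepsizes $\eta_0,\dots,\eta_5$, depending only on $\mu$ and $\alpha$, with the following property. For each fixed $\eta_6>0$, as $\alpha\to0$,*

$$[X_7;Y_7]=[\omega I;\ \eta_6W]+o(1),\qquad u_7=\omega-\eta_6+o(1),\qquad [F_6;N_6]=o(1),\qquad p_6=o(1),$$

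*where $W\in\mathcal O_{(d-k)\times r}$ does not depend on $\alpha$.*

*Proof.* **Step 1: a three-point path that cancels the buffer.** For $K>0$ and $\theta\in[\mu,1]$, consider

$$(x_1,x_2,x_3)=K\,\big(1,\ -\theta,\ \mu(\theta-\mu)\big). \tag{5}$$

Then $\mu^2x_1+\mu x_2+x_3=0$ and $\mu^2x_1^3+\mu x_2^3+x_3^3=K^3\Gamma(\theta)$, where

$$\Gamma(\theta)=\mu^2-\mu\theta^3+\mu^3(\theta-\mu)^3 .$$

We have $\Gamma(\mu)>0>\Gamma(1)$ and $\Gamma'<0$ on $[\mu,1]$. So $\Gamma$ has a simple root $\theta_*\in(\mu,1)$. Let $(\bar x_1,\bar x_2,\bar x_3)$ be (5) at $\theta_*$, with $K$ large enough that $\bar x_1>\bar x_3>1$. For $\lambda\in[0,1]$, the numbers $\beta_j=\sum_{i\le j}\mu^{j-i}(\bar x_i^3-\lambda\bar x_i)$ satisfy

$$\beta_1>0,\qquad \beta_2=-(\bar x_3^3-\lambda\bar x_3)/\mu<0,\qquad\beta_3=0 .$$

**Step 2: the transverse buffer does not cancel.** Starting from $y_1=1$ and $q_0=0$, define

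$$q_j=\mu q_{j-1}+\bar x_j^2y_j\quad(j\le3),\qquad y_{j+1}=y_j-(\bar x_j-\bar x_{j+1})\,q_j/\beta_j\quad(j\le2), \tag{6}$$

and put $\chi(\lambda)=q_3$. The quantity $L_j=\bar x_jq_j-\beta_jy_j$ also equals $\bar x_{j+1}q_j-\beta_jy_{j+1}$ for $j\le2$. Therefore $L_j=\mu L_{j-1}+\lambda\bar x_jy_j$ with $L_0=0$. Since $\beta_3=0$,

$$\bar x_3\,\chi(\lambda)=\lambda\sum_{j=1}^3\mu^{3-j}\bar x_jy_j .$$

The $y_j$ depend on $(\lambda,K)$ only through $\lambda/K^2$. They are continuous in this ratio and equal $\bar x_j/\bar x_1$ when it is zero. Fix $K=K(\mu)$ so large that $\bar x_jy_j>0$ for all $j$ and all $\lambda\in[0,1]$. Then $\chi$ is continuous and positive on $\mathcal I$. Set $\omega=\bar x_3$.

**Step 3: the stepsizes.** For small $\alpha$, choose $\theta',\theta''$ near $\theta_*$ with

$$K^3\Gamma(\theta')=-\alpha^{1/2},\qquad K^3\Gamma(\theta'')=\mu^3\alpha^{1/2}+\alpha^{3/4}.$$

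Let $(x_1,x_2,x_3)$ and $(x_4,x_5,x_6)$ be the triples (5) at $\theta'$ and $\theta''$. Both tend to $(\bar x_1,\bar x_2,\bar x_3)$. Set $\eta_0=x_1$ and $\eta_t=|x_t-x_{t+1}|$ for $1\le t\le5$.

The diagonal matrices $D_t=\sum_{i=1}^t\mu^{t-i}(x_i^3I-x_i\Lambda)$ satisfy

$$D_1,D_4\to\beta_1(\Lambda),\qquad D_2,D_5\to\beta_2(\Lambda),\qquad D_3=-\alpha^{1/2}I,\qquad D_6=\alpha^{3/4}I .$$

For $t\le5$, each $D_t$ is definite with the sign of $x_t-x_{t+1}$.

**Step 4: the trajectory.** The first buffer is $\alpha[-\Lambda A+\alpha^2A;\ \alpha^2C]$. By Lemma 1(ii),

$$X_1=x_1I+O(\alpha),\qquad Y_1=\alpha(C+o(1)),\qquad F_0=O(\alpha),\qquad N_0=o(\alpha).$$

Put $D_0=0$. Suppose that at some time $1\le t\le6$,

$$X_t=x_tI+O(\alpha),\qquad F_{t-1}=D_{t-1}+O(\alpha),\qquad Y_t,\,N_{t-1}=O(\sqrt\alpha). \tag{7}$$

Then (4) gives

$$F_t=D_t+O(\alpha),\qquad N_t=\mu N_{t-1}+Y_t\big(x_t^2I+O(\alpha)\big). \tag{8}$$

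For $t\in\{1,2,4,5\}$, Lemma 1(ii) with $H=D_t$ gives (7) at time $t+1$, and

$$Y_{t+1}=Y_t-(x_t-x_{t+1})\,N_t\big(D_t^{-1}+O(\alpha)\big). \tag{9}$$

In the limit, (8) and (9) are recursion (6) applied to each column. Hence $Y_3=O(\alpha)$ and $N_3=\alpha(C\chi(\Lambda)+o(1))$.

At $t=3$ we have $F_3=-\sqrt\alpha\,I+O(\alpha)$. By Lemma 1(i), the matrix

$$X_3^\top F_3+Y_3^\top N_3=x_3F_3+O(\alpha^{3/2})$$

is symmetric. So $F_3/\sqrt\alpha=H+O(\alpha)$ for a symmetric $H=-I+o(1)$. Applying Lemma 1(ii) to $[F_3;N_3]/\sqrt\alpha$ gives

$$\mathsf{msign}([F_3;N_3])=\big[-I+O(\alpha);\ \sqrt\alpha\,(C\chi(\Lambda)+o(1))\big].$$

Thus (7) holds at time 4, with $Y_4=-\sqrt\alpha\,((\bar x_1-\bar x_3)C\chi(\Lambda)+o(1))$ and $N_3=o(\sqrt\alpha)$. A second pass through (8) and (9) yields

$$F_6=O(\alpha^{3/4}),\qquad N_6=-\sqrt\alpha\,\big((\bar x_1-\bar x_3)\,C\chi(\Lambda)^2+o(1)\big).$$

The smallest singular value of $C\chi(\Lambda)^2$ is bounded below. Therefore $\mathsf{msign}([F_6;N_6])\to[0;-W]$ with $W=\mathsf{msign}(C\chi(\Lambda)^2)$. Since $[X_6;Y_6]\to[\omega I;0]$, the claim for $[X_7;Y_7]$ follows.

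Finally, induction in (3) gives $u_t=x_t-\alpha$ and $p_t=\sum_{i=1}^t\mu^{t-i}x_i^3+O(\alpha)$ for $1\le t\le6$. Indeed, this $p_t$ has the sign of $x_t-x_{t+1}$ for $t\le5$. Since $p_6=\alpha^{3/4}+O(\alpha)>0$, we get $u_7=x_6-\alpha-\eta_6$. ∎

### B.3 Planar dynamics at large radius

Given positive constants $\gamma_j$ and $c_j$, define positive functions on $\mathcal I$ by

$$v_1(\lambda)=\lambda,\qquad v_{j+1}=\frac{2\lambda}3\cdot\frac{\omega+\sum_{i=1}^j\gamma_iv_i}{c_j+\sum_{i=1}^j\gamma_iv_i^2}. \tag{10}$$

Let $\mathcal V_n$ be the set of all functions $v_n$ obtained in this way. In this section we restart the clock at zero.

**Proposition 2 (Executing the rational recursion).** *Let $n\ge2$, $v\in\mathcal V_n$ and $\zeta>0$. There are $h>0$ and positive stepsizes $\eta_0,\dots,\eta_{3n+1}$ with the following property. Start (2) from $z_0=-(\omega,1/h)$ and (3) from $u_0=\omega-1/h$, with zero buffers. Then, for all $\lambda\in\mathcal I$, the buffers $b_t$ and $p_t$ are nonzero for $0\le t\le3n+1$, and*

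$$|z_{3n+2}-(v(\lambda),0)|\le\zeta,\qquad|u_{3n+2}|\le\zeta .$$

The construction has a large parameter $R$ and a small parameter $h$. We let $h\to0$ first and $R\to\infty$ afterwards.

**The reference path.** Let $\gamma_j,c_j$ be the constants defining $v$, and take $R>\max\{1,\max_j1/\gamma_j\}$. For $0\le j<n$, block $j$ consists of the times $3j,3j+1,3j+2$. Block $n$ consists of the times $3n,3n+1$. Call the last time $t_j$ of block $j$ a *turning time*. Define signed radii $a_t$ as follows.

| block | first radius | last radius |
|---|---|---|
| $0$ | $-1/h$ | $-1/h$ |
| $1$ | $-1/h+\omega/2$ | $-1/(\gamma_1h)$ |
| $2\le j<n$ | $-R^j/h$ | $-1/(\gamma_jh)$ |
| $n$ | $-R^n/h$ | $\mu^{1/3}R^n/h$ |

For $j<n$, the middle radius is the positive number determined by $\mu^2a_{3j}^3+\mu a_{3j+1}^3+a_{3j+2}^3=0$. Put $a_{3n+2}=0$. For $t\le3n+1$, define

$$s_t=\lim_{h\to0}ha_t\ne0,\qquad m_t=\sum_{i\le t}\mu^{t-i}a_i^3,\qquad S_j=\sum_{t\in\text{block }j}\mu^{t_j-t}s_t^2 .$$

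By construction, $m_t=0$ at every turning time. At every other time, $h^3m_t$ has a nonzero limit with the sign of $a_t-a_{t+1}$. This sign is negative at the first time of a block and positive at a middle time.

The stepsizes are

$$\eta_t=|a_t-a_{t+1}-h\Delta_t|,$$

where the constants $\Delta_t$ vanish except at $t_0,\dots,t_{n-1}$. They are positive for small $h$.

**The limiting recursion.** Put $g_t=1/s_{t+1}-1/s_t$ for $t\le3n$. Starting from $\tau_0=\omega$, $\xi_0=-\omega^2/2$ and $\ell_{-1}=\nu_{-1}=0$, define

$$\begin{aligned}\ell_t&=\mu\ell_{t-1}+\lambda s_t^2\tau_t,&\qquad\nu_t&=\mu\nu_{t-1}+3s_t^2\xi_t,\\ \tau_{t+1}&=\tau_t+g_tw_t,&\xi_{t+1}&=\xi_t+\Delta_t+\tfrac12g_tw_t^2,\end{aligned} \tag{11}$$

where $w_t=\ell_t/\nu_t$ at turning times and $w_t=0$ otherwise. Thus $\tau_t$ and $\xi_t$ are constant within each block. Also,

$$g_{t_0}=0,\qquad g_{t_j}=\gamma_j-R^{-j-1}>0\quad(1\le j<n).$$

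We now choose the $\Delta_t$, independently of $\lambda$ and $h$. We have $\nu_{t_0}=-\frac32\omega^2S_0<0$ and $\ell_{t_1}=\lambda\omega(\mu^3S_0+S_1)$. Choose $\Delta_{t_0}$ so that $\nu_{t_1}=\omega(\mu^3S_0+S_1)$, which gives $w_{t_1}=\lambda$. For $1\le j<n$, choose $\Delta_{t_j}$ so that

$$\xi_{t_{j+1}}=\frac12\Big(c_j+\sum_{i=1}^jg_{t_i}w_{t_i}^2\Big),\qquad\text{while}\qquad\tau_{t_{j+1}}=\omega+\sum_{i=1}^jg_{t_i}w_{t_i}. \tag{12}$$

It follows that $\nu_{t_j}$ is positive and bounded away from zero on $\mathcal I$ for $j\ge1$. So (11) is well defined. At every turning time, including $t_0$, the sign of $\nu_t$ is that of $a_t-a_{t+1}$.

Write $e(\phi)=(\sin\phi,\cos\phi)$ and $e'(\phi)=(\cos\phi,-\sin\phi)$, and let $b\wedge z=b_1z_2-b_2z_1$.

**Lemma 2 (Large-radius expansion).** *Fix $R$. As $h\to0$, uniformly in $\lambda\in\mathcal I$ and for $t\le3n+1$, we can write $z_t=\rho_te(\phi_t)$ with*

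$$\rho_t=a_t+h(\xi_t+o(1)),\qquad\phi_t=h(\tau_t+o(1)), \tag{13}$$

$$\langle b_t,e(\phi_t)\rangle=m_t+\frac{\nu_t+o(1)}h,\qquad b_t\wedge z_t=-\frac{\ell_t+o(1)}h. \tag{14}$$

*Moreover, $z_{3n+2}=(w_{t_n},0)+o(1)$.*

*Proof.* We prove (13) by induction, together with

$$\langle b_{t-1},e(\phi_t)\rangle=m_{t-1}+\frac{\nu_{t-1}+o(1)}h,\qquad b_{t-1}\wedge z_t=-\frac{\ell_{t-1}+o(1)}h, \tag{15}$$

where $m_{-1}=0$. Both hold at $t=0$, with $\rho_0=-\sqrt{h^{-2}+\omega^2}$ and $\phi_0=\arctan(\omega h)$. Assume them at time $t$.

*The buffer.* The gradient at $z_t$ has component

$$\rho_t^3-\lambda\rho_t\sin^2\phi_t=a_t^3+\frac{3s_t^2\xi_t+o(1)}h$$

along $e(\phi_t)$. Its wedge product with $z_t$ is

$$-\lambda\rho_t^2\sin\phi_t\cos\phi_t=-\frac{\lambda s_t^2\tau_t+o(1)}h .$$

Adding $\mu$ times (15) gives (14).

*The direction.* By (14) and the sign properties of $m_t$ and $\nu_t$, the number $\langle b_t,e(\phi_t)\rangle$ is nonzero for small $h$. Its sign $\varsigma$ is that of $a_t-a_{t+1}$. Hence $\varsigma\eta_t=a_t-a_{t+1}-h\Delta_t$, and $\mathsf{msign}(b_t)=\varsigma e(\psi)$ with

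$$\psi-\phi_t=\arctan\frac{b_t\wedge z_t}{\rho_t\langle b_t,e(\phi_t)\rangle}=-h\Big(\frac{w_t}{s_t}+o(1)\Big).$$

At a non-turning time, the same formula gives the stronger bound $\psi-\phi_t=O(h^3)$.

*The step.* We have $z_{t+1}=Pe(\psi)+Qe'(\psi)$, where

$$\begin{aligned}P&=\rho_t\cos(\psi-\phi_t)-\varsigma\eta_t=a_{t+1}+h\Big(\xi_t+\Delta_t-\frac{w_t^2}{2s_t}+o(1)\Big),\\ Q&=-\rho_t\sin(\psi-\phi_t)=w_t+o(1).\end{aligned}$$

If $t=3n+1$, then $a_{t+1}=0$, and this proves the last claim. Otherwise set

$$\rho_{t+1}=P\sqrt{1+Q^2/P^2}=P+h\Big(\frac{w_t^2}{2s_{t+1}}+o(1)\Big),$$

$$\phi_{t+1}=\psi+\arctan\frac QP=\psi+h\Big(\frac{w_t}{s_{t+1}}+o(1)\Big).$$

By (11), this is (13) at time $t+1$.

*The change of frame.* The step is parallel to $b_t$, so $b_t\wedge z_{t+1}=b_t\wedge z_t$. Also,

$$\langle b_t,e(\phi_{t+1})\rangle=\langle b_t,e(\phi_t)\rangle\,\frac{\cos(\psi-\phi_{t+1})}{\cos(\psi-\phi_t)} .$$

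At a turning time, the first factor is $O(1/h)$ and both angles are $O(h)$. At any other time, the first factor is $O(h^{-3})$ and $Q=O(h^2)$, so both angles are $O(h^3)$. In either case the inner product changes by $O(h)$. This proves (15) at time $t+1$. ∎

*Proof of Proposition 2.* First consider (3), with $R$ fixed and $h\to0$. For $t=0,1$ we have $u_t=a_t+\omega$ and $p_t=m_t+O(h^{-2})$. Hence $u_2=a_2+\omega$ and

$$p_2=\frac{3\omega S_0+o(1)}{h^2}>0 .$$

Since $\eta_2=\omega/2+O(h)$, we get $u_3=a_2+\omega/2+O(h)=a_3+O(h)$. Removing the offset $\omega$ in this way is the purpose of block 0.

For $t\ge3$, induction gives

$$u_t=a_t+O(h),\qquad p_t=m_t+\frac{3\omega S_0\mu^{t-2}+o(1)}{h^2},$$

because this $p_t$ is nonzero and has the sign of $a_t-a_{t+1}$. In particular, $u_{3n+2}=O(h)$.

Now let $R\to\infty$ in (11). The quantities $S_1$, $\ell_{t_1}$ and $\nu_{t_1}$ do not depend on $R$, and $S_j$ has order $R^{2j}$ for $j\ge2$. So $S_{j-1}/S_j\to0$ for $j\ge2$. Summing (11) over block $j$ gives

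$$\frac{\ell_{t_j}}{S_j}=\mu^{t_j-t_{j-1}}\frac{\ell_{t_{j-1}}}{S_j}+\lambda\tau_{t_j},\qquad\frac{\nu_{t_j}}{S_j}=\mu^{t_j-t_{j-1}}\frac{\nu_{t_{j-1}}}{S_j}+3\xi_{t_j}.$$

By induction on $j$, the ratios $\ell_{t_{j-1}}/S_{j-1}$ and $\nu_{t_{j-1}}/S_{j-1}$ are bounded, so the first term on each right side tends to zero. Moreover, $\xi_{t_j}\ge c_{j-1}/2$ and $g_{t_i}\to\gamma_i$. Comparing (12) with (10) shows that $w_{t_j}\to v_j$ uniformly on $\mathcal I$.

Choose $R$ so that $|w_{t_n}-v|\le\zeta/2$ on $\mathcal I$. Then choose $h$ small and apply Lemma 2. ∎

### B.4 Approximating the square root

Let $\mathcal C_n$ be the set of positive continuous functions on $\mathcal I$ that are uniform limits of elements of $\mathcal V_n$.

**Lemma 3 (One Newton step).** *If $v\in\mathcal C_n$ and $\sigma>0$, then $\dfrac{2\sqrt\sigma\,\lambda v}{v^2+\sigma\lambda}\in\mathcal C_{n+6}$.*

*Proof.* Write $\hat\lambda=2\lambda/3$. We use three rules.

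(R1) If $v\in\mathcal C_m$ and $c\ge0$, then $\hat\lambda v/(c+v^2)\in\mathcal C_{m+1}$.

(R2) If $v\in\mathcal C_m$, $v'=\hat\lambda/v$ and $c,g>0$, then $\hat\lambda(v+gv')/(c+v^2+gv'^2)\in\mathcal C_{m+2}$.

(R3) Suppose $f_c\in\mathcal C_m$ for all $c>0$, and $cf_c$ converges uniformly to a positive function $\varphi$ as $c\to\infty$. Then $a\hat\lambda\varphi\in\mathcal C_{m+1}$ for every $a>0$.

The maps in (R1) and (R2) are continuous in the uniform norm at positive functions, because $\mathcal I$ is compact. It therefore suffices to prove these two rules for $v=v_m\in\mathcal V_m$.

For (R1), extend (10) with $\gamma_m=K$ and $c_m=Kc+1$, and let $K\to\infty$. For (R2), take $\gamma_m=K$, $c_m=1$, $\gamma_{m+1}=gK$ and $c_{m+1}=cK$. As $K\to\infty$, $v_{m+1}\to v'$ and $v_{m+2}$ tends to the stated function. For (R3), apply (R1) to $f_c$ with the constant $1/(ac)$:

$$\frac{\hat\lambda f_c}{1/(ac)+f_c^2}=\frac{\hat\lambda\,cf_c}{1/a+cf_c^2}\longrightarrow a\hat\lambda\varphi .$$

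Now let $v\in\mathcal C_n$ and put $y=v+g\hat\lambda/v$.

1. The functions in (R2), multiplied by $c$, tend to $\hat\lambda y$. So (R3) gives $\hat\lambda^2y\in\mathcal C_{n+3}$.
2. Rule (R1) with $c=0$ gives $1/(\hat\lambda y)\in\mathcal C_{n+4}$.
3. Applying (R1) to this function gives $f_c\in\mathcal C_{n+5}$ with $cf_c\to1/y$. So (R3) gives $a\hat\lambda/y\in\mathcal C_{n+6}$.

Take $g=3\sigma/2$ and $a=3\sqrt\sigma$. ∎

**Lemma 4.** *Let $J=\lceil\log_2\log_2(4/\varepsilon)\rceil$ and $n=12J-5$. There is $v\in\mathcal V_n$ with $|v(\lambda)^2-\lambda|\le2\varepsilon/3$ on $\mathcal I$.*

*Proof.* Set $\sigma_0=\sqrt\varepsilon/2$ and $x_0(\lambda)=\sqrt\lambda$, and define

$$x_{j+1}=\frac{2\sqrt{\sigma_j}\,x_j}{x_j^2+\sigma_j},\qquad\sigma_{j+1}=\frac{2\sqrt{\sigma_j}}{1+\sigma_j}.$$

Since $\sqrt\lambda\,x_0=v_1$, Lemma 3 gives $\sqrt\lambda\,x_j\in\mathcal C_{6j+1}$. The map $x_j\mapsto x_{j+1}$ sends $(0,\infty)$ into $(0,1]$. It also sends $[\sigma_j,1]$ into $[\sigma_{j+1},1]$, because it is unimodal and equals $\sigma_{j+1}$ at both endpoints.

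From $\sigma_{j+1}\ge\sqrt{\sigma_j}$ we get $\sigma_{J-1}\ge(\varepsilon/4)^{2^{-J}}\ge1/2$. From $1-\sigma_{j+1}\le(1-\sigma_j)^2$ we then get $1-\sigma_{2J-1}\le2^{-2^J}\le\varepsilon/4$.

If $\lambda\ge\varepsilon/4$, then $x_0\in[\sigma_0,1]$, so $0\le\lambda(1-x_{2J-1}^2)\le\varepsilon/2$. If $\lambda<\varepsilon/4$, the same bound follows from $x_{2J-1}\in(0,1]$. Finally, approximate $\sqrt\lambda\,x_{2J-1}\in\mathcal C_n$ by an element of $\mathcal V_n$. ∎

### B.5 Completing the proof

Take $n$ and $v$ from Lemma 4. Apply Proposition 2 with $\zeta$ so small that, for all $\lambda\in\mathcal I$,

$$\big\|z_{3n+2}z_{3n+2}^\top-\mathsf{diag}\{\lambda,0\}\big\|\le\tfrac34\varepsilon,\qquad u_{3n+2}^2\le\tfrac34\varepsilon. \tag{16}$$

This fixes $h$ and $3n+2$ stepsizes, none of which depends on $\alpha$, $O$ or the target. The schedule consists of $\eta_0,\dots,\eta_5$ from Proposition 1, then $\eta_6=1/h$, and then these $3n+2$ stepsizes. Its length is

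$$T=3n+9=36J-6 .$$

Consider the reference trajectory that starts at time 7 from the limiting state in Proposition 1. The planes spanned by $-[e_i;0]$ and $-[0;We_i]$, for $i\le r$, are mutually orthogonal and invariant under $M^\star$. Column $i$ of the reference iterate lies in the $i$-th plane and has coordinates $-(\omega,1/h)$.

By induction, column $i$ of the iterate and of the buffer stays in that plane, so $\mathsf{msign}$ normalizes each column separately. Thus column $i$ follows (2) with $\lambda=\lambda_i^\star$, and the surplus columns follow (3). By (16), the reference error at time $T$ is at most $3\varepsilon/4$. By Proposition 2, the reference buffers at times $7,\dots,T-1$ have full column rank.

The map $\mathsf{msign}$ is continuous at matrices of full column rank. Hence $U_T$ is a continuous function of $\Lambda$ and the time-7 state near each limiting state. These limiting data, indexed by $\Lambda$ and $W$, form a compact set. The convergence in Proposition 1 is uniform. So for all sufficiently small $\alpha$, uniformly over $M^\star\in\mathcal M$ and on $\mathcal E$,

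$$\|U_TU_T^\top-M^\star\|\le\tfrac78\varepsilon .$$

Finally, set $\eta_{T+j}=2^{-j}\varepsilon/100$ for $j\ge0$. Then $\|U_t-U_T\|\le\varepsilon/50$ for all $t\ge T$. Since $\|U_T\|\le\sqrt2$, the error grows by less than $\varepsilon/8$. This proves Theorem 1. ∎

## C Analysis of the lower bounds (proof of Theorem 2)

### C.1 Reduction to the planar recursion

Take $\bar\lambda=1$, fix a rank-$r$ orthogonal projection $\Pi$, and consider the targets $M^\star=\lambda\Pi$. For (a) and (b), draw $\lambda$ uniformly from $[1/2,1]$. For (c), draw $\log\lambda$ uniformly from $[-\log K,0]$, where $K=\min\{\bar\kappa,1/(2\varepsilon)\}$. In all cases $M^\star\in\mathcal M$ and $\lambda\ge2\varepsilon$.

By Fubini's theorem, some realization of $\alpha$, $O$ and the stepsizes succeeds with probability at least $1/2$ over $\lambda$. Fix it. Then $\Pi O\ne0$, since otherwise $\Pi U_t=0$ for all $t$ and the error is at least $\lambda$.

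Let $w$ be a unit top eigenvector of $O^\top\Pi O$. For either shape of $O$ we have $O^\top Ow=w$. The subspace

$$\mathcal P=\operatorname{span}\{\Pi Ow,\ (I-\Pi)Ow\}$$

is invariant under $\Pi$, and $O$ maps $w^\perp$ into $\mathcal P^\perp$. Recursion (1) preserves this splitting. Take the first coordinate axis of $\mathcal P$ along $\Pi Ow$. Then $z_t=U_tw$ follows (2), from a point $z_0$ of length $\alpha$ that does not depend on $\lambda$. Success at $\lambda$ implies

$$\big||z_T|^2-\lambda\big|\le\varepsilon. \tag{17}$$

If $k>d-r$, the ranges of $O$ and $\Pi$ intersect nontrivially, so the top eigenvalue is 1. In that case $(I-\Pi)Ow=0$, and $z_t$ stays on the first axis.

### C.2 A degree bound for every schedule: part (a)

We use the Remez inequality in the following form (see Borwein and Erdélyi, 1995, Section 5.1). If $P$ is a real polynomial of degree at most $m$, and $E$ is a subset of positive measure of an interval $\mathcal J$, then

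$$\sup_{\mathcal J}|P|\le\big(4|\mathcal J|/|E|\big)^m\sup_E|P| .$$

**Regularization.** Inequality (17) holds on a subset of $[1/2,1]$ of measure at least $1/4$. For $t=T-1,\dots,0$, in this order, replace $\mathsf{msign}(b_t)$ in (2) by $b_t/\sqrt{|b_t|^2+\theta_t}$ with $\theta_t>0$.

At each replacement, the later steps are already continuous maps, and the new direction tends to $\mathsf{msign}(b_t)$ as $\theta_t\to0$. So the change in $z_T$ tends to zero for every $\lambda$, and hence in measure. We may therefore choose the $\theta_t$ so that the regularized recursion satisfies $\big||z_T|^2-\lambda\big|\le2\varepsilon$ on a set $E\subset[1/2,1]$ with $|E|\ge1/5$.

**The product over signs.** For $\varsigma\in\{\pm1\}^T$, let $z_T^\varsigma(\lambda)$ be the output of the regularized recursion with stepsizes $\varsigma_t\eta_t$. It is a real vector for every real $\lambda$. Define

$$\Phi(\lambda)=\prod_{\varsigma}\frac{|z_T^\varsigma|^2-\lambda}{|z_T^\varsigma|^2+1}.$$

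Each factor has modulus at most 1 on $[1/2,1]$, and each is at least 1 on $[-2,-1]$. Thus

$$|\Phi|\le2\varepsilon\ \text{ on }E,\qquad\Phi\ge1\ \text{ on }[-2,-1]. \tag{18}$$

**The degree of $\Phi$.** Clear denominators by writing $z_t=Z_t/D_t$ and $b_t=Y_t/D_t^3$, with $Z_0=z_0$ and $D_0=1$. Then

$$Y_t=\mu n_{t-1}^3Y_{t-1}+|Z_t|^2Z_t-\lambda D_t^2(Z_{t,1},0),\qquad n_t^2=|Y_t|^2+\theta_tD_t^6,$$

$$Z_{t+1}=n_tZ_t-\eta_tD_tY_t,\qquad D_{t+1}=n_tD_t,$$

where the first term of $Y_0$ is absent. The sign vectors $\varsigma$ correspond bijectively to the successive choices of the nonzero square roots $n_t$.

Regard $Z_t,D_t,Y_t$ as polynomials in $\lambda,n_0,\dots,n_{t-1}$. Give $\lambda$ weight 1 and $n_j$ weight $4^j$. By induction, $Z_t$ and $D_t$ have weighted degree at most $(4^t-1)/3$, and $Y_t$ has weighted degree at most $4^t$. Substituting for $n_t^2$ therefore never raises the weighted degree.

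Each factor of $\Phi$ is the ratio of $|Z_T|^2-\lambda D_T^2$ to $|Z_T|^2+D_T^2$, and both have weighted degree at most $4^T$. Multiply either polynomial over the two signs of $n_{T-1}$. The product is even in $n_{T-1}$, so this variable can be eliminated, and the weighted degree at most doubles. Repeating for $n_{T-2},\dots,n_0$ shows that $\Phi=P/Q$. Here $P$ and $Q$ are polynomials in $\lambda$ of degree at most $m=8^T$, and $Q>0$ on $\mathbb R$.

**Conclusion.** Apply the Remez inequality twice on $\mathcal J=[-2,1]$, using (18):

$$\sup_{\mathcal J}Q\le12^m\sup_{[-2,-1]}Q\le12^m\sup_{\mathcal J}|P|\le720^m\sup_E|P|\le2\varepsilon\cdot720^m\sup_{\mathcal J}Q .$$

Hence $8^T\ge\frac1{10}\log_2\frac1{2\varepsilon}$, which implies (a). ∎

### C.3 An aligned mode forces logarithmic complexity: part (b)

When $k>d-r$, the recursion is one-dimensional. So $|z_T|=|\alpha+\sum_{t<T}\varsigma_t\eta_t|$ for some $\varsigma_t\in\{-1,0,1\}$, and $|z_T|^2$ takes at most $3^T$ values as $\lambda$ varies. The set where (17) holds thus has measure at most $2\varepsilon\cdot3^T$. This measure is at least $1/4$, which proves (b). ∎

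### C.4 Without momentum, few scales are reached: part (c)

Let $\mu=0$ and $a=\sqrt\lambda$. Define radii that do not depend on $\lambda$ by $\rho_0=\alpha$ and $\rho_{t+1}=|\rho_t-\eta_t|$. Put

$$k_t(a)=\min\{\rho_t/a,\ a/\rho_t\},$$

with $k_t=0$ if $\rho_t=0$. We claim that success at $\lambda$ implies

$$\sum_{t=0}^Tk_t(a)>\frac1{16}. \tag{19}$$

Suppose that success holds and (19) fails. By (17) and $\varepsilon\le\lambda/2$, we have $a^2/2\le|z_T|^2\le3a^2/2$. The origin is a fixed point, so $z_t\ne0$ for all $t\le T$.

Let $E_t=\big||z_t|-\rho_t\big|$. We show by induction that $E_t\le4a\sum_{j<t}k_j$, which holds at $t=0$. Given this bound at time $t$, we have $E_t\le a/4$. Since $k_t\le1/16$, one of two cases holds:

- *small radius:* $\rho_t=ak_t$ and $|z_t|\le5a/16$;
- *large radius:* $\rho_t=a/k_t$ and $|z_t|\ge\rho_t/2\ge8a$.

The gradient vanishes only at $0$ and $\pm(a,0)$. So for $t<T$, the direction $q=\mathsf{msign}(b_t)$ is a unit vector, and

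$$|z_{t+1}|\ge\big||z_t|-\eta_t\big|\ge\rho_{t+1}-E_t .$$

In the small-radius case,

$$|z_{t+1}|\le|z_t|+\eta_t\le\rho_{t+1}+E_t+2\rho_t=\rho_{t+1}+E_t+2ak_t .$$

In the large-radius case, $q$ is the direction of $z_t-\lambda(z_{t,1},0)/|z_t|^2$, a vector within $a^2/|z_t|$ of $z_t$. Hence $\big|z_t-|z_t|q\big|\le2a^2/|z_t|\le4ak_t$, and

$$|z_{t+1}|\le\big||z_t|-\eta_t\big|+4ak_t\le\rho_{t+1}+E_t+4ak_t .$$

This closes the induction. At time $T$, both cases contradict $a^2/2\le|z_T|^2\le3a^2/2$. So (19) holds.

The successful values of $a$ have measure at least $\frac14\log K$ with respect to $\mathrm da/a$. Also $\int_0^\infty k_t(a)\,\mathrm da/a\le2$ for every $t$. Integrating (19) gives $\frac1{64}\log K\le2(T+1)$, which proves (c). ∎
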